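# Asynchronous Stochastic Convex Optimization over Random Networks: Matching Error Bounds from the Mean Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the asynchronous projected stochastic subgradient method in which agents mix their estimates through random stochastic matrices and use constant, uncoordinated stepsizes. For every such network whose mean matrix is doubly stochastic and irreducible, and for all sufficiently small stepsizes, we determine the worst-case asymptotic error up to absolute constants. We do so for strongly convex and for merely convex objectives. The error is the sum of a stepsize imbalance term, a noise term with no connectivity factor, and a network term given by an ∞→1 norm of the deviation matrix of the mean network. The mean-square consensus rate, which governs earlier bounds, does not appear, and the matrices need not produce consensus at all. The upper bounds do not require small stepsizes, and they improve the earlier ones by factors that can be polynomial in the number of agents.**

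***Index Terms*— convex optimization, asynchronous algorithms, random networks, stochastic subgradients, lower bounds.**

## I. Introduction

Many estimation and learning tasks ask a network of $m$ agents to minimize a sum of convex functions, each accessible to one agent through noisy subgradients. When the agents share no clock, it is natural to let each of them update whenever a message arrives, with a constant stepsize of its own choice. The iterates then settle only near a solution. The basic design question is how the remaining error depends on the network, the stepsizes and the noise.

In this paper we answer that question, up to absolute constants, for the algorithm of Touri, Nedić and Sundhar Ram [13]. Let $C$ bound the subgradients and let $\nu^2$ bound the noise variance. For $\sigma$-strongly convex functions we measure the squared distance to the solution. For convex functions on a set of diameter $D$ we measure the objective gap of the time-averaged iterates. For small stepsizes, the worst-case asymptotic errors, averaged over the agents, are respectively of order

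$$\frac{C^2\delta^2}{\sigma^2}+\frac{C^2\tau+(C^2+\nu^2)\tilde\alpha}{\sigma}
\qquad\text{and}\qquad
CD\delta+C^2\tau+(C^2+\nu^2)\tilde\alpha. \tag{1}$$

Here $\delta$ measures the imbalance of the stepsizes and $\tilde\alpha$ is a mean stepsize. The quantity $\tau$ is computed from the *expected* mixing matrix, the update probabilities and the stepsizes.

The closest work is [13], whose Propositions 2 and 3 bound these two errors from above. Those bounds contain the factor $1/(1-\sqrt\lambda)$, where $\lambda$ is the mean-square contraction rate of the random consensus step. The constant-stepsize analyses of gossip [12], broadcast [10] and random projections [7] rest on the same kind of contraction. So do the more recent nonsmooth rates for asynchronous schedules [5] and for last iterates [16]. For distributed dual averaging, [4] shows that the inverse spectral gap is needed in the iteration count of the worst agent. We are not aware of an earlier two-sided estimate of the asymptotic error for each random network.

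More broadly, precise steady-state descriptions are available for smooth unconstrained problems [14], [17], and a Laplacian pseudoinverse measures heterogeneity for such problems in [15]. It is also known that unequal update rates reweight the objective [2], [9]. When agents copy rather than average, the algorithm reduces to incremental methods, whose errors were bounded in [6], [11].

Our contribution has three parts. First, we replace $1/(1-\sqrt\lambda)$ by a quantity that depends on the mixing matrices only through their mean, and we drop the assumptions that force $\lambda<1$. Second, we separate the noise from the connectivity, in spite of nonsmoothness and projections. Third, we prove matching lower bounds on every network.

Our development uses the Poisson equation, a standard device in stochastic approximation [3], and Grothendieck's inequality [1]. Auxiliary iterate sequences are also common in asynchronous analysis [5], [8]. The one used here follows each agent at a limited speed, which is what removes the noise from the network term.

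Section II gives the model, and Section III gives the basic iterate relations. Section IV estimates the disagreement. Section V proves the upper and lower bounds and combines them in Theorem 1. Section VI concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Pi_X$ is the projection on $X$. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a coordinate vector, and $J=\frac1m\mathbf 1\mathbf 1^T$. Sums over $i$ and $j$ run over $V=\{1,\dots,m\}$. For vectors $y_{i,k}$ we put $\bar y_k=\frac1m\sum_iy_{i,k}$. The relation $P\asymp Q$ means that $P/Q$ lies between two positive absolute constants.

## II. Problem, algorithm and assumptions

A network of $m\ge2$ agents is to solve

$$\text{minimize}\quad F(x)=\frac1m\sum_i f_i(x)\quad\text{subject to}\quad x\in X\subset\mathbb R^n, \tag{2}$$

where only agent $i$ has access to $f_i$. We denote a solution by $x^*$ and the optimal value by $F^*$. The objective in [13] is $mF$.

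### A. Asynchronous Optimization Algorithm

At time $k\ge1$, a stochastic matrix $W_k$ and a set $U_k\subseteq V$ of active agents are drawn. If $i\notin U_k$, then row $i$ of $W_k$ is $\mathbf e_i^T$. Let $\chi_{i,k}$ be the indicator of $\{i\in U_k\}$. Starting from $x_{i,0}\in X$, the agents compute

$$v_{i,k}=\sum_j[W_k]_{ij}x_{j,k-1}, \tag{3}$$

$$x_{i,k}=\Pi_X\big[v_{i,k}-\alpha_i(g_{i,k}+\epsilon_{i,k})\chi_{i,k}\big]. \tag{4}$$

Here $\alpha_i>0$ is the stepsize of agent $i$, $g_{i,k}\in\partial f_i(v_{i,k})$, and $\epsilon_{i,k}$ is a random error. The time-averaged iterates are $z_{i,t}=\frac1t\sum_{k=0}^{t-1}x_{i,k}$.

### B. Assumptions

Let $\mathscr F_k$ be the history through iteration $k$, and let $\mathscr G_k$ be generated by $\mathscr F_{k-1}$ and $(W_k,U_k)$. The subgradients $g_{i,k}$ are $\mathscr G_k$-measurable.

**Assumption 1:** The set $X$ is convex and compact, with diameter $D_X$. Each $f_i$ is convex on a neighborhood of $X$, and its subgradients at points of $X$ have norm at most $C>0$.

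**Assumption 2:** The pairs $(W_k,U_k)$ are identically distributed, and $(W_k,U_k)$ is independent of $\mathscr F_{k-1}$. The matrix $\bar W=\mathsf E[W_k]$ is doubly stochastic and irreducible.

**Assumption 3:** For $i\in U_k$, we have $\mathsf E[\epsilon_{i,k}\mid\mathscr G_k]=0$ and $\mathsf E[\|\epsilon_{i,k}\|^2\mid\mathscr G_k]\le\nu^2$.

Unlike [13], we require neither positive diagonal entries nor a symmetric sparsity pattern.

We call $f_i$ $\sigma_i$-strongly convex if $f_i-\frac{\sigma_i}2\|\cdot\|^2$ is convex on $X$. Strong monotonicity of the subgradients then gives

$$\sigma_iD_X\le2C. \tag{5}$$

### C. Error Parameters

Agent $i$ is active with probability $\gamma_i\ge1-\bar W_{ii}>0$. Define

$$a_i=\gamma_i\alpha_i,\qquad a=\frac1m\sum_ia_i,\qquad p_i=\frac{a_i}{ma},$$

$$\delta=\sum_i\Big|p_i-\frac1m\Big|,\qquad \tilde\alpha=\sum_ip_i\alpha_i .$$

Let $\tilde F=\sum_ip_if_i$, and let $\tilde x$ minimize $\tilde F$ over $X$. The function $\tilde F-F$ is $C\delta$-Lipschitz on $X$.

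Let $L=I-\bar W$. By irreducibility, $L+J$ is invertible. The *deviation matrix* $Z=(L+J)^{-1}-J$ satisfies

$$ZL=I-J,\qquad Z\mathbf 1=0. \tag{6}$$

The network enters our bounds through

$$\tau=\frac1{ma}\max_{b,c\in[-1,1]^m}\sum_{i,j}a_ib_iZ_{ij}a_jc_j. \tag{7}$$

Its worst-agent counterpart is
$$\hat\tau=\max_i\max\Big\{\sum_j|Z_{ij}|a_j,\ \sum_j|Z_{ji}|a_j\Big\}.$$
With $B=C^2+\nu^2$ and $\alpha_{\max}=\max_i\alpha_i$, set

$$\Lambda=C^2\tau+B\tilde\alpha,\qquad \hat\Lambda=C^2\hat\tau+B\alpha_{\max}. \tag{8}$$

Then $\tau\le\hat\tau$ and $\Lambda\le\hat\Lambda$.

## III. Preliminaries

Grothendieck's inequality states that for every real matrix $A$ and all vectors $y_i,y_j'$ in a Euclidean unit ball,
$$\Big|\sum_{i,j}A_{ij}y_i^Ty_j'\Big|\le K_G\max_{b,c\in[-1,1]^m}b^TAc,$$
where $K_G<2$ is an absolute constant (see [1]). For such vectors we therefore have

$$\Big|\sum_{i,j}a_iZ_{ij}a_j\,y_i^Ty_j'\Big|\le2ma\tau. \tag{9}$$

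The event $\{i\in U_k\}$ is correlated with $v_{i,k}$. The first lemma turns this correlation into a telescoping term.

**Lemma 1:** Fix $i$ and $k$. Let $\xi,\hat\xi,\phi,\phi^-$ be bounded random variables, where $\hat\xi$ is $\mathscr G_k$-measurable and $\phi^-$ is $\mathscr F_{k-1}$-measurable. Suppose that $\xi=\hat\xi$ and $\phi=\phi^-$ when $i\notin U_k$. Suppose also that, for a constant $K$,
$$\mathsf E[\xi+2\alpha_i\phi\mid\mathscr G_k]\le\hat\xi+\alpha_i^2K\qquad\text{when } i\in U_k.$$
Then, under Assumption 2,
$$\mathsf E[\xi+2\alpha_i\phi]\le\mathsf E[\hat\xi+2\alpha_i\phi^-]-2a_i\mathsf E[\phi^-]+a_i\alpha_iK .$$

*Proof:* The hypotheses give $\mathsf E[\xi+2\alpha_i\chi_{i,k}\phi]\le\mathsf E[\hat\xi]+\gamma_i\alpha_i^2K$. By independence, $\mathsf E[(1-\chi_{i,k})\phi]=(1-\gamma_i)\mathsf E[\phi^-]$. Add $2\alpha_i$ times this identity to the inequality. ■

**Lemma 2:** Let Assumptions 1–3 hold, and let $q\in X$ be $\mathscr G_k$-measurable. Write $x=x_{i,k}$ and $v=v_{i,k}$. When $i\in U_k$,

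$$\mathsf E\big[\|x-q\|^2-2\alpha_iC\|x-q\|\mid\mathscr G_k\big]\le\|v-q\|^2+\alpha_i^2\nu^2, \tag{10}$$

$$\mathsf E\big[\|x-q\|^2+2\alpha_i(f_i(x)-f_i(q))\mid\mathscr G_k\big]\le\|v-q\|^2+5\alpha_i^2B. \tag{11}$$

*Proof:* Write $g=g_{i,k}$, $\epsilon=\epsilon_{i,k}$ and $d=\|x-v\|$. The projection satisfies $(v-\alpha_i(g+\epsilon)-x)^T(q-x)\le0$, which implies
$$\|x-q\|^2+2\alpha_ig^T(x-q)\le\|v-q\|^2-d^2+2\alpha_i\|\epsilon\|d-2\alpha_i\epsilon^T(v-q).$$
The last term has conditional mean zero. Relation (10) follows from $\|g\|\le C$ and $-d^2+2\alpha_i\|\epsilon\|d\le\alpha_i^2\|\epsilon\|^2$.

For (11), note that
$$g^T(x-q)\ge f_i(v)-f_i(q)-Cd\ge f_i(x)-f_i(q)-2Cd.$$
Moreover, $-d^2+2\alpha_i(2C+\|\epsilon\|)d\le\alpha_i^2(2C+\|\epsilon\|)^2$. The conditional mean of this is at most $\alpha_i^2(2C+\nu)^2\le5\alpha_i^2B$. ■

The basic iterate relation allows a different reference point for each agent. Equal points will give the upper bounds, and unequal points will give a lower bound.

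**Lemma 3:** Let Assumptions 1–3 hold. For fixed $q_1,\dots,q_m\in X$, define
$$\Phi_k=\sum_i\mathsf E\big[\|x_{i,k}-q_i\|^2+2\alpha_i(f_i(x_{i,k})-f_i(q_i))\big].$$
Then
$$\Phi_k\le\Phi_{k-1}-2\sum_ia_i\mathsf E[f_i(x_{i,k-1})-f_i(q_i)]+2\sum_{i,j}L_{ij}\,q_i^T\mathsf E[x_{j,k-1}]+5maB\tilde\alpha .$$
The double sum vanishes when all $q_i$ are equal.

*Proof:* Apply Lemma 1 to (11), with $\phi=f_i(x_{i,k})-f_i(q_i)$, and sum over $i$. By convexity and the double stochasticity of $\bar W$,
$$\begin{aligned}\sum_i\mathsf E\|v_{i,k}-q_i\|^2&\le\sum_{i,j}\bar W_{ij}\mathsf E\|x_{j,k-1}-q_i\|^2\\&=\sum_j\mathsf E\|x_{j,k-1}-q_j\|^2+2\sum_{i,j}L_{ij}\,q_i^T\mathsf E[x_{j,k-1}].\end{aligned}$$
The last assertion follows from $\mathbf 1^TL=0$. ■

## IV. Disagreement Estimate

Under Assumption 2 the mixing step need not contract the disagreement, so we estimate the disagreement of the time averages. One difficulty is that the projection turns zero-mean noise into a drift, which a direct estimate would multiply by $\tau$. We avoid this by comparing the iterates with auxiliary points whose steps are bounded independently of $\nu$.

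Let $w_{i,0}=x_{i,0}$ and $\hat w_{i,k}=\sum_j[W_k]_{ij}w_{j,k-1}$. Obtain $w_{i,k}$ by moving from $\hat w_{i,k}$ toward $x_{i,k}$ by the distance
$$\min\{3C\alpha_i\chi_{i,k},\ \|x_{i,k}-\hat w_{i,k}\|\}.$$
These points lie in $X$ and are used only in the analysis. Put
$$e_{i,k}=\|x_{i,k}-w_{i,k}\|,\qquad \Psi_k=\sum_i\mathsf E[e_{i,k}^2+4C\alpha_ie_{i,k}].$$

**Lemma 4:** Under Assumptions 1–3,

$$\Psi_k\le\Psi_{k-1}-4C\sum_ia_i\mathsf E[e_{i,k-1}]+maB\tilde\alpha, \tag{12}$$

$$\mathsf E[e_{i,k}^2]\le\sum_j\bar W_{ij}\mathsf E[e_{j,k-1}^2]+a_i\alpha_iB. \tag{13}$$

*Proof:* Let $i\in U_k$ and $R=\|x_{i,k}-\hat w_{i,k}\|$. Then $e_{i,k}=\max\{R-3C\alpha_i,0\}$, so
$$e_{i,k}^2+4C\alpha_ie_{i,k}\le(R-C\alpha_i)^2.$$
By (10) with $q=\hat w_{i,k}$, the conditional mean of the right side is at most $\|v_{i,k}-\hat w_{i,k}\|^2+\alpha_i^2B$. By convexity,
$$\mathsf E\|v_{i,k}-\hat w_{i,k}\|^2\le\sum_j\bar W_{ij}\mathsf E[e_{j,k-1}^2].$$
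Lemma 1 with $\phi=2Ce_{i,k}$, summed over $i$, gives (12). With $\phi=0$ it gives (13). ■

We next write the disagreement in terms of $Z$. Let $y$ stand for either of the sequences $w$ and $x$. Then
$$\mathsf E[y_{i,k}\mid\mathscr F_{k-1}]=\sum_j\bar W_{ij}y_{j,k-1}+d_{i,k},\qquad\|d_{i,k}\|\le Ka_i,$$
where $K=3C$ for $w$ and $K=C+\nu$ for $x$. Multiplying by $Z$ and using (6), we obtain

$$y_{i,k-1}-\bar y_{k-1}=\sum_jZ_{ij}\big(y_{j,k-1}-\mathsf E[y_{j,k}\mid\mathscr F_{k-1}]+d_{j,k}\big). \tag{14}$$

**Proposition 1:** Let Assumptions 1–3 hold, and let $\omega_t=\frac1t\sum_{k=0}^{t-1}\bar w_k\in X$. Then
$$\limsup_{t\to\infty}\sum_ip_i\mathsf E\|z_{i,t}-\omega_t\|\le6C\tau+\frac{B\tilde\alpha}{4C},$$
$$\limsup_{t\to\infty}\mathsf E\|z_{i,t}-\bar z_t\|\le(C+\nu)\hat\tau\qquad\text{for all }i.$$

*Proof:* Average (14) over $k=1,\dots,t$. The term $y_{j,k-1}-\mathsf E[y_{j,k}\mid\mathscr F_{k-1}]$ is a telescoping difference plus a martingale difference bounded by $D_X$. Its average therefore has expected norm at most $D_X/t+D_X/\sqrt t$, which tends to zero. The average $d_j$ of the vectors $d_{j,k}$ satisfies $\|d_j\|\le Ka_j$.

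For $y=x$, the triangle inequality now gives the second claim. For $y=w$, apply (9) on each sample path, with unit vectors aligned with $\sum_jZ_{ij}d_j$. This gives
$$\sum_ip_i\Big\|\sum_jZ_{ij}d_j\Big\|\le6C\tau.$$
Finally, $\Psi_0=0$ and $\Psi_t\ge0$, so (12) yields
$$\frac1t\sum_{k=0}^{t-1}\sum_ip_i\mathsf E[e_{i,k}]\le \frac{B\tilde\alpha}{4C}.$$
Adding the last two estimates proves the first claim. ■

## V. Error Estimates

We bound the error from above in Sections V-A and V-B, and from below in Section V-C.

### A. Estimates for Iterates

**Proposition 2:** Let Assumptions 1–3 hold. Let each $f_i$ be $\sigma_i$-strongly convex, with $\sigma_i\ge0$ and $\tilde\sigma=\sum_ip_i\sigma_i>0$. Then $\|\tilde x-x^*\|\le2C\delta/\tilde\sigma$, and the following hold.

(a) Let $\mu=\min_i a_i\sigma_i/a$. If $0<\mu a\le1$, then for all $k\ge0$,
$$\frac1m\sum_i\mathsf E\|x_{i,k}-\tilde x\|^2\le(1-\mu a)^kD_X^2+\frac{36\Lambda}{\mu}.$$

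(b) For arbitrary stepsizes,
$$\limsup_{k\to\infty}\frac1m\sum_i\mathsf E\|x_{i,k}-\tilde x\|^2\le\frac{84\hat\Lambda}{\tilde\sigma}.$$

*Proof:* Since $F(x^*)\le F(\tilde x)$ and $\tilde F-F$ is $C\delta$-Lipschitz,
$$\frac{\tilde\sigma}2\|x^*-\tilde x\|^2\le\tilde F(x^*)-\tilde F(\tilde x)\le C\delta\|x^*-\tilde x\|.$$
This proves the first assertion.

By the optimality of $\tilde x$, there are $\tilde g_i\in\partial f_i(\tilde x)$ with $\sum_ia_i\tilde g_i^T(x-\tilde x)\ge0$ for all $x\in X$. Split $x_{i,k}-\tilde x$ into $x_{i,k}-w_{i,k}$, $w_{i,k}-\bar w_k$ and $\bar w_k-\tilde x$. Strong convexity then gives
$$\sum_ia_i\big(f_i(x_{i,k})-f_i(\tilde x)\big)\ge\sum_ia_i\Big(\frac{\sigma_i}2\|x_{i,k}-\tilde x\|^2-Ce_{i,k}+\tilde g_i^T(w_{i,k}-\bar w_k)\Big).$$
Define $\ell_k=\sum_{i,j}a_iZ_{ij}\tilde g_i^T\mathsf E[w_{j,k}-\tilde x]$. By (14) and (9),
$$\sum_ia_i\tilde g_i^T\mathsf E[w_{i,k-1}-\bar w_{k-1}]\ge\ell_{k-1}-\ell_k-6maC^2\tau .$$

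Take $q_i=\tilde x$ in Lemma 3, and put
$$\Theta_k=\Phi_k+\Psi_k-2\ell_k,\qquad S_{i,k}=\mathsf E[\|x_{i,k}-\tilde x\|^2+e_{i,k}^2],\qquad S_k=\sum_iS_{i,k}.$$
Substitute the two preceding inequalities into Lemma 3 and add (12). Since $2Ce_{i,k}\ge\sigma_ie_{i,k}^2$ by (5), we obtain

$$\Theta_k\le\Theta_{k-1}-\sum_ia_i\sigma_iS_{i,k-1}+12ma\Lambda. \tag{15}$$

The definitions also give

$$|\Theta_k-S_k|\le6CD_X\sum_i\alpha_i+2|\ell_k|. \tag{16}$$

(a) By (5), $D_X\le2Ca_i/(\mu a)$ for every $i$. Hence the first term on the right of (16) is at most $12mC^2\tilde\alpha/\mu$, and (9) gives $|\ell_k|\le4mC^2\tau/\mu$. Thus $|\Theta_k-S_k|\le H$ with $H=12m\Lambda/\mu$. Relation (15) now yields
$$\Theta_k-2H\le(1-\mu a)(\Theta_{k-1}-2H).$$
Therefore $S_k\le(1-\mu a)^kS_0+3H$, and $S_0\le mD_X^2$.

(b) Let $\sigma_{\max}=\max_i\sigma_i$. If $\sigma_{\max}\hat\Lambda>C^2$, then (5) gives $D_X^2\le4\hat\Lambda/\tilde\sigma$, which suffices. Otherwise $\sigma_{\max}\hat\tau\le1$ and $a\tilde\sigma\le1$.

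We equalize the coefficients $a_i\sigma_i$ in (15) using the weights
$$h_j=\sigma_{\max}\hat\tau-\sum_ia_i\sigma_iZ_{ij}.$$
They satisfy $0\le h_j\le2\sigma_{\max}\hat\tau\le2$, and $[h^TL]_j=a\tilde\sigma-a_j\sigma_j$ by (6). From (10) and (13),
$$S_{i,k}\le\sum_j\bar W_{ij}S_{j,k-1}+2a_i(CD_X+B\alpha_i).$$
Multiply this by $h_i$, sum over $i$, and add the result to (15). Since $2h_i(CD_X+B\alpha_i)\le8\hat\Lambda$ by (5), the sequence $\Theta_k'=\Theta_k+\sum_ih_iS_{i,k}$ satisfies
$$\Theta'_k\le\Theta'_{k-1}-a\tilde\sigma S_{k-1}+20ma\hat\Lambda.$$

We have $|\ell_k|\le mCD_X\hat\tau$ and $D_X\le2C/\tilde\sigma$. So the right side of (16) is at most $H'=12m\hat\Lambda/\tilde\sigma$. Hence $Y_k=\Theta_k'+H'$ satisfies $S_k\le Y_k\le3S_k+2H'$, and
$$Y_k\le(1-a\tilde\sigma/3)Y_{k-1}+28ma\hat\Lambda.$$
It follows that $\limsup_kS_k\le84m\hat\Lambda/\tilde\sigma$. ■

We now compare part (a) with [13]. Let $N$ be the largest possible value of $|U_k|$. Let $\lambda<1$ satisfy $\mathsf E\|(I-J)W_ky\|^2\le\lambda\|y\|^2$ for all $y$. After division by $m$, the bound in [13, Proposition 2] is at least
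$$\frac1{\min_i\gamma_i\cdot\min_i\alpha_i\sigma_i}\left(\frac{aB\tilde\alpha}2+a\delta CD_X+\frac{\alpha_{\max}^2C(C+\nu)}{1-\sqrt\lambda}\sqrt{\frac Nm}\right).$$
The leading factor is at least $1/(\mu a)$. Jensen's inequality gives $\|\bar W-J\|\le\sqrt\lambda$, so $\|Z\|\le1/(1-\sqrt\lambda)$. Since $\sum_ia_i^2\le N\alpha_{\max}^2$, we obtain

$$a\tau\le\frac{\alpha_{\max}^2}{1-\sqrt\lambda}\,\frac Nm,\qquad \hat\tau\le\frac{\alpha_{\max}\sqrt N}{1-\sqrt\lambda}. \tag{17}$$

Also $\|\tilde x-x^*\|^2\le2C\delta D_X/\mu$, because $\tilde\sigma\ge\mu$. Thus the asymptotic bound on the distance to $x^*$ from part (a) never exceeds an absolute multiple of the bound in [13]. Part (b) applies even when only one agent has a strongly convex function.

### B. Estimate for Averaged Iterates

**Proposition 3:** Under Assumptions 1–3, for arbitrary stepsizes,
$$\limsup_{t\to\infty}\frac1m\sum_i\mathsf E[F(z_{i,t})]-F^*\le2CD_X\delta+12\Lambda.$$
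For each individual agent $i$, the quantity $\limsup_t\mathsf E[F(z_{i,t})]-F^*$ obeys the same bound with $C(C+\nu)\hat\tau$ added.

*Proof:* Sum Lemma 3 over time with $q_i=\tilde x$. Since $\Phi_k$ is bounded and the $f_i$ are convex,
$$\limsup_{t\to\infty}\sum_ip_i\mathsf E[f_i(z_{i,t})]-\tilde F(\tilde x)\le\tfrac52B\tilde\alpha.$$
The Lipschitz property and Proposition 1 then give

$$\limsup_{t\to\infty}\mathsf E[\tilde F(\omega_t)]-\tilde F(\tilde x)\le6\Lambda. \tag{18}$$

Furthermore,
$$F(\omega_t)-F^*\le\tilde F(\omega_t)-\tilde F(\tilde x)+CD_X\delta,$$
$$\frac1m\sum_iF(z_{i,t})-F(\omega_t)\le C\sum_ip_i\|z_{i,t}-\omega_t\|+CD_X\delta.$$
Adding these and using Proposition 1 again proves the first claim. The second follows from Proposition 1 and
$$F(z_{i,t})\le\frac1m\sum_jF(z_{j,t})+C\|z_{i,t}-\bar z_t\|.\qquad ■$$

By (17), the network part of the individual bound is, up to an absolute constant, at least $\sqrt m$ times smaller than in [13, Proposition 3]. For the objective $mF$, with $N$ and $\lambda$ fixed, the growth $m^{3/2}$ obtained there becomes $m$.

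### C. Matching Lower Estimates

We call the stepsizes *balanced* if $|a_i-a|\le a/2$ for all $i$. An *instance* consists of a dimension, a set $X$, functions $f_i$, initial points, subgradient selections and errors that satisfy Assumptions 1 and 3 with the given $C$ and $\nu$.

**Proposition 4:** Let Assumption 2 hold, let the stepsizes be balanced, and let $\sigma>0$ satisfy

$$\sigma\hat\Lambda^2\le2^{-24}C^2\Lambda. \tag{19}$$

Then there is an instance with $\sigma$-strongly convex functions, independent errors, $x^*=0$ and $D_X^2\le\Lambda/\sigma$, such that for all initial points,
$$\liminf_{t\to\infty}\|\mathsf E[\bar z_t]\|^2\ge2^{-32}\Lambda/\sigma.$$

*Proof:* By (19), $\sigma\Lambda\le2^{-24}C^2$. Hence every set with $D_X^2\le\Lambda/\sigma$ has $\sigma D_X\le2^{-12}C$. We distinguish two cases, according to which term of $\Lambda$ dominates.

*Case 1: $B\tilde\alpha\le2^{-20}C^2\tau$.* Here $\Lambda\le2C^2\tau$. We place the agents' private minimizers so that mixing hardly disturbs them, while $x^*$ is far from all of them.

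Let $b$ attain the maximum in (7), and set $u_j=\sum_ia_ib_iZ_{ij}$. By (6) and balance,
$$\sum_ja_j|u_j|=ma\tau,\qquad\sum_ju_j=0,\qquad|u_j|\le\hat\tau,\qquad|[u^TL]_j|\le a_j+a\le3a_j.$$
Define $r,\theta>0$ by
$$\sigma r^2=2^{-14}C^2\tau,\qquad \theta=\frac{12\sigma r}{C\tau}.$$
Then $\theta r=12\cdot2^{-14}C\le C/12$. By (19), $\theta^2\hat\tau^2\le\sigma\hat\tau^2/\tau\le1$.

Take zero errors, $X=[0,r]\times[-r,r]$, the points $q_i=(r,\theta u_ir)\in X$, and
$$f_i(s,y)=\frac C4|y-\theta u_is|+\frac\sigma2\|(s,y)-q_i\|^2.$$
We have $D_X^2=5r^2\le\Lambda/\sigma$. The subgradients have norm at most $\sqrt2C/4+\sigma D_X\le C$.

To locate $x^*$, let $\Delta=\frac1m\sum_i|y-\theta u_is|$. Since $\sum_iu_i=0$, we have $\Delta\ge|y|$. Therefore
$$2\Delta\ge\frac{\theta s}m\sum_i|u_i|\ge\frac23\theta s\tau.$$
It follows that $F(s,y)-F(0,0)\ge C\Delta/4-\sigma rs\ge0$ on $X$, so $x^*=0$.

For any points $x_j=(s_j,y_j)\in X$,
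$$\sum_{i,j}L_{ij}q_i^Tx_j=\theta r\sum_j[u^TL]_jy_j\le\frac C4\sum_ja_j|y_j-\theta u_js_j|+3\theta^2r^2ma\tau,$$
where we used $|y_j|\le|y_j-\theta u_js_j|+\theta r|u_j|$. Since $f_i(q_i)=0$, Lemma 3 gives
$$\Phi_k\le\Phi_{k-1}-\sigma\sum_ia_i\mathsf E\|x_{i,k-1}-q_i\|^2+ma\,(6\theta^2r^2\tau+5B\tilde\alpha).$$
The expression in parentheses is at most $(864\cdot2^{-14}+5\cdot2^{-6})\sigma r^2\le\sigma r^2/4$. Average over time, and use $a_i\ge a/2$ and Jensen's inequality. This yields
$$\limsup_{t\to\infty}\|\mathsf E[\bar z_t]-(r,0)\|^2\le r^2/2.$$
Hence $\liminf_t\|\mathsf E[\bar z_t]\|^2\ge r^2/16\ge2^{-19}\Lambda/\sigma$.

*Case 2: $B\tilde\alpha>2^{-20}C^2\tau$.* Here $\Lambda\le2^{21}B\tilde\alpha$, and we let the projection push the iterates away from $x^*$. Put
$$\beta_i=\sigma\alpha_i^2/\tilde\alpha,\qquad\kappa_i=\sigma\alpha_i+\beta_i,\qquad\zeta=2\sigma\alpha_{\max}/\tilde\alpha.$$
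By (19),
$$\zeta\max\{\hat\tau,\alpha_{\max}\}\le\frac{2\sigma\hat\Lambda^2}{C^2B\tilde\alpha}\le\frac14.$$
In particular, $\kappa_i\le\zeta\alpha_i\le1/4$.

Let $s_{i,k}$ and $\hat s_{i,k}$ be the first coordinates of $x_{i,k}$ and $v_{i,k}$. We construct an instance in which these coordinates lie in $[0,r]$, with $r^2\ge B\tilde\alpha/(32\sigma)$, and

$$\mathsf E[s_{i,k}\mid\mathscr G_k]\ge(1-\kappa_i)\hat s_{i,k}+\beta_ir/2\qquad\text{for }i\in U_k. \tag{20}$$

If $\nu\ge C$, take $r^2=\nu^2\tilde\alpha/\sigma$, $X=[0,r]$ and $f_i(s)=\sigma s^2/2$. Let $\epsilon_{i,k}$ equal each of $\pm r/\alpha_i$ with probability $\beta_i/2$, and zero otherwise. Its variance is $\nu^2$. A nonzero error sends the iterate to $0$ or to $r$ with equal probability. The conditional mean of $s_{i,k}$ is thus $(1-\beta_i)(1-\sigma\alpha_i)\hat s_{i,k}+\beta_ir/2$, which gives (20).

If $\nu<C$, take zero errors, $r^2=C^2\tilde\alpha/(16\sigma)$, and
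$$X=\Big\{(s,y)\in\mathbb R^{1+m}:\ y\ge0,\ \sum_j\frac{y_j}{\sqrt{\beta_j}}\le s\le r\Big\},$$
$$f_i(s,y)=\frac\sigma2\|(s,y)\|^2-\frac C2\Big(y_i-\frac1{m-1}\sum_{j\ne i}y_j\Big).$$
Then $F=\frac\sigma2\|\cdot\|^2$ and $D_X^2\le2r^2\le\Lambda/\sigma$. The gradients have norm at most $C/\sqrt2+\sigma D_X\le C$.

Before projection, an active agent $i$ holds a point $(s^\circ,y^\circ)$ with
$$s^\circ=(1-\sigma\alpha_i)\hat s_{i,k},\qquad y_i^\circ\ge\alpha_iC/2=2\sqrt{\beta_i}\,r.$$
If its projection $(s,y)$ has $s<r$, then $(1,\sqrt{\beta_i}\mathbf e_i)$ is a feasible direction at $(s,y)$. The optimality of the projection and the bound $y_i\le\sqrt{\beta_i}\,r$ then give
$$s\ge s^\circ+\sqrt{\beta_i}(y_i^\circ-y_i)\ge s^\circ+\beta_ir.$$
Whether $s<r$ or $s=r$, we obtain $s\ge(1-\beta_i)s^\circ+\beta_ir$, and (20) follows.

It remains to derive the claim from (20). Let $Q_{ij}=\mathsf E[\chi_{i,k}[W_k]_{ij}]$. The matrix $Q=\bar W-\operatorname{diag}(1-\gamma_i)$ is nonnegative, with row sums $\gamma_i$. Define
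$$[\mathcal H(u)]_i=(1-\gamma_i)u_i+(1-\kappa_i)[Qu]_i+\gamma_i\beta_ir/2.$$
The map $\mathcal H$ is monotone and preserves $[0,r/2]^m$, so $\mathcal H^k(0)$ increases to a fixed point $u$. By (20) and induction, $\mathsf E[s_{i,k}]\ge[\mathcal H^k(0)]_i$. The fixed-point equation reads
$$[Lu]_i=\gamma_i\beta_ir/2-\kappa_i[Qu]_i .$$
Sum it over $i$. Since $\sum_i\gamma_i\beta_i=\sigma ma$ and $\sum_i\gamma_i\kappa_i=2\sigma ma$, we find $\max_iu_i\ge r/4$.

The same equation gives $|[Lu]_i|\le\gamma_i\kappa_ir/2\le\zeta a_ir/2$. By (6), every $u_i$ is within $\zeta\hat\tau r/2\le r/8$ of the average of $u$. That average is therefore at least $r/8$. Consequently,
$$\liminf_{t\to\infty}\|\mathsf E[\bar z_t]\|^2\ge r^2/64\ge2^{-32}\Lambda/\sigma.\qquad ■$$

We can now state the main result. Fix the distribution of $(W_k,U_k)$ and the stepsizes, and define
$$\mathcal E_{\rm sc}=\sup\ \limsup_{k\to\infty}\frac1m\sum_i\mathsf E\|x_{i,k}-x^*\|^2,$$
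$$\mathcal E_{\rm c}=\sup\ \limsup_{t\to\infty}\frac1m\sum_i\mathsf E[F(z_{i,t})-F^*].$$
The first supremum is over instances in which every $f_i$ is $\sigma$-strongly convex. The second is over instances with $D_X\le D$.

**Theorem 1:** For every network satisfying Assumption 2, all $C,\sigma,D>0$ and all $\nu\ge0$, there is $\alpha_0>0$ such that every choice of stepsizes with $\alpha_{\max}\le\alpha_0$ satisfies
$$\mathcal E_{\rm sc}\asymp\frac{C^2\delta^2}{\sigma^2}+\frac\Lambda\sigma,\qquad\mathcal E_{\rm c}\asymp CD\delta+\Lambda .$$
For balanced stepsizes, the first relation holds whenever (19) holds, and the second holds whenever $\hat\Lambda\le2^{-12}CD$.

*Proof:* We have $\Lambda\ge C^2\alpha_{\max}\min_i\gamma_i/m$. Also $\hat\Lambda\le K\alpha_{\max}$ for some $K$ independent of the stepsizes. Hence both explicit conditions hold when $\alpha_0$ is small. In treating each relation, we assume the corresponding condition.

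Let $b_i=1$ if $p_i>1/m$ and $b_i=0$ otherwise. With $\bar b=\frac1m\sum_ib_i$, we have $\sum_ip_ib_i=\bar b+\delta/2\le1$.

For the strongly convex case, take $X=[0,C/\sigma]$ and $f_i(x)=\frac\sigma2(x-b_iC/\sigma)^2$. Then $\tilde x-x^*=C\delta/(2\sigma)$. Proposition 2, applied to this instance for the lower bound and to all instances for the upper bound, gives

$$\frac{C^2\delta^2}{8\sigma^2}-\frac\Xi\sigma\le\mathcal E_{\rm sc}\le\frac{8C^2\delta^2}{\sigma^2}+\frac{2\Xi}\sigma. \tag{21}$$

Part (b) allows $\Xi=84\hat\Lambda$. For balanced stepsizes, part (a) allows $\Xi=72\Lambda$, because $\mu\ge\sigma/2$ and (19) implies $\mu a\le\sigma\alpha_{\max}\le1$.

For the convex case, take $X=[0,D]$, zero errors and $f_i(x)=C(\bar b+\delta/4-b_i)x$. Then $F(x)=-\tilde F(x)=C\delta x/4$. By (18),
$$\liminf_{t\to\infty}\mathsf E[F(\omega_t)]\ge CD\delta/4-6\Lambda.$$
Proposition 1 with zero errors gives
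$$\limsup_{t\to\infty}\mathsf E|\bar z_t-\omega_t|\le6\Lambda/C+C\hat\tau\le6\Lambda/C+D/2.$$
Using $\delta\le2$, and Proposition 3 for the upper bound, we obtain

$$CD\delta/8-9\Lambda\le\mathcal E_{\rm c}\le2CD\delta+12\Lambda. \tag{22}$$

Suppose the stepsizes are balanced. Proposition 4 and Jensen's inequality give $\mathcal E_{\rm sc}\ge2^{-32}\Lambda/\sigma$. We may also apply Proposition 4 with the modulus $\Lambda/D^2$, for which (19) reads $\hat\Lambda\le2^{-12}CD$. The resulting instance has $D_X\le D$ and $F(x)-F^*\ge\Lambda\|x\|^2/(2D^2)$. Hence $\mathcal E_{\rm c}\ge2^{-33}\Lambda$. These two bounds absorb the negative terms in (21) and (22), which proves the balanced case.

If the stepsizes are not balanced, then $\delta>1/m$. For small $\alpha_0$, the terms containing $\delta$ then dominate the terms containing $\Lambda$ and $\hat\Lambda$ in (21) and (22). The result follows. ■

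To see what the theorem gains, consider four networks with a common stepsize $\alpha$. Each has $\delta=0$, and in the last three $U_k=V$.

1. *Pairwise gossip on the complete graph.* Here $\gamma_i=2/m$ and $Z=(m-1)(I-J)$, so $\hat\tau\le4\alpha$ and $\mathcal E_{\rm sc}\asymp\alpha B/\sigma$. For $\nu\le C$, the bound of [13] is larger by a factor of order $m^{3/2}$.

2. *One weakly attached agent.* Let $W_k=J+(1-\frac1m)uu^T$, where $u$ is the unit vector along $\mathbf e_1-\frac1m\mathbf 1$. Then $Z=I-J+(m-1)uu^T$ and $\sum_i|u_i|\le2$. Thus $\tau\le5\alpha$, although the inverse spectral gap is $m$.

3. *A biased ring.* Let $W_k=\frac12I+\frac38P+\frac18P^T$, where $P$ is the cyclic shift. This matrix is normal, with eigenvalues $\frac12+\frac12\cos\varphi+\frac{\mathrm i}4\sin\varphi$ for $\varphi\in\frac{2\pi}m\mathbb Z$. Hence $\tau\le\alpha\|Z\|=O(\alpha m)$, while $1/(1-\sqrt\lambda)$ is at least of order $m^2$.

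4. *Exchange without averaging.* Let $W_k$ be a uniformly random permutation matrix. No $\lambda<1$ exists. Yet $\bar W=J$, so the worst-case error has the same order as under exact averaging, $W_k=J$.

When $\hat\Lambda\asymp\Lambda$, as in the first example, condition (19) only asks that $\Lambda/\sigma$ be below a fixed fraction of the trivial bound $4C^2/\sigma^2$. Note also that the noise term in (1) is not divided by $m$, and Proposition 4 attains it with independent errors. Under Assumptions 1–3, adding agents therefore does not reduce the worst-case effect of noise.

## VI. Conclusion

We have determined, up to absolute constants, the worst-case asymptotic error of the asynchronous subgradient method with small uncoordinated stepsizes. Its order depends on the random network only through the mean matrix and the update probabilities, and the connectivity does not multiply the noise. We have not optimized the constants. The lower bounds concern algorithm (3)–(4) and the error averaged over the agents, and their instances depend on the stepsizes. We do not claim that the additional term for an individual agent in Proposition 3 is sharp.
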